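# The Query Complexity of Total Variation Distance between Top-$K$ Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sampled tokens are needed to estimate, within $\varepsilon$, the total-variation distance between two autoregressive models of length $n$ whose next-token distributions have support at most $K$. To our knowledge, the best previous bounds were $\widetilde O(n^2K/\varepsilon^2)$ and $\Omega(n/\varepsilon^2)$, which left open whether the cost is linear or quadratic in the length. We prove that the answer depends on the accuracy. A head–tail decomposition of sequence space gives an estimator using

$$
nK\log^3(2n)\cdot\exp\!\big(O(\varepsilon^{-2}\log^2(1/\varepsilon))\big)
$$

queries. For every small fixed $\varepsilon$, this is optimal up to logarithmic factors.

We then turn to finer accuracy. Put $L=\log(nK/\varepsilon)$. If $\varepsilon\le c/L$ and $n\ge CL^2$, every estimator needs

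$$
\Omega\!\left(\frac{n^2K}{\varepsilon^2L^2}\right)
$$

queries, even when one model is uniform and each query returns an entire completion. This matches the known upper bound in all three parameters, up to logarithms. For polynomial $K$, the exponent of $n$ therefore moves from one to two as $\varepsilon$ falls from about $1/\sqrt{\log n}$ to about $1/\log n$.

## 1 Introduction

An autoregressive model generates a sequence $x=(x_1,\dots,x_n)$ with probability

$$
P(x)=\prod_{i=1}^n P(x_i\mid x_{<i}).
$$

Under Top-$K$ decoding, each factor is supported on at most $K$ tokens. A user who can submit prefixes to two such models may want to know how well any test can tell their outputs apart. That quantity is $\mathrm{TV}(P,Q)$.

The natural approach samples a sequence and estimates its likelihood under both models. The errors of the $n$ factors accumulate, so this takes about $nK$ samples at each of $n$ positions. The best estimator of this kind, due to Price, Tian, Xun and Zhu [2], uses $\widetilde O(n^2K/\varepsilon^2)$ queries. Three questions remain:

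- Can the distance be estimated without learning the likelihood of any sequence?
- Is quadratic dependence on $n$ ever necessary?
- Does it help to receive a whole completion from each query?

### 1.1 Contributions

Let $\mathsf N(n,K,\varepsilon)$ be the optimal number of next-token queries.

1. **A near-linear estimator.** We prove the first bound in the abstract (Theorem 5.2). Together with a linear lower bound (Proposition 4.1), it gives, for every small fixed $\varepsilon$,
$$
\Omega(nK/\log K)\le \mathsf N(n,K,\varepsilon)\le O_\varepsilon(nK\log^3(2n)).
$$
For $K\le n^{O(1)}$, the complexity stays $n^{1+o(1)}K$ as long as $\varepsilon\sqrt{\log n}/\log\log n\to\infty$.

2. **A quadratic lower bound.** We prove the second bound in the abstract (Theorem 6.1). Throughout its range,
$$
\mathsf N(n,K,\varepsilon)=\widetilde\Theta(n^2K/\varepsilon^2),
$$
and the same holds for completion queries.

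3. **An exponential price for subquadratic length dependence.** An estimator using $n^{2-\zeta}f(\varepsilon)$ queries for binary models, with $\zeta>0$ fixed, must have $f(\varepsilon)\ge e^{\Omega(\zeta/\varepsilon)}$ (Corollary 6.6).

### 1.2 Applications to LLM-based systems

The bounds apply to audits that compare two served models through their samples, such as a model and its quantized version. They also bear on untruncated models. Top-$K$ truncation changes a next-token law by exactly its tail mass [1]. By stepwise coupling, it changes the sequence law by at most the expected sum of these masses.

### 1.3 Scope and Structure

Section 3 fixes the query model. Section 4 develops the head–tail decomposition, and Section 5 turns it into an estimator. Section 6 proves the quadratic lower bound using Gaussian scores. Two analytic lemmas and a proof of the known quadratic upper bound appear in the appendix.

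## 2 Related Work

**Top-$k$ truncation.** Tzachristas et al. [1] study sparse attention. They identify truncation error with discarded mass, factor an output error through that mass, and certify a truncation without evaluating every score. They also analyze exponential weights of Gaussian scores. Our Proposition 4.1 has a similar factorization, and Section 6 also uses Gaussian scores.

**Distance estimation with conditional samples.** Conditional sampling was introduced in [3, 4]. Polynomial-query distance estimators for high-dimensional distributions appear in [5, 6]. Price et al. [2] obtain $\widetilde O(n^2K/\varepsilon^2)$ with next-token samples. They also prove that $\Theta(n/\varepsilon^2)$ queries are necessary and sufficient when exact next-token probabilities are returned. Adar [7] gives tight bounds for simulating a distribution from conditional samples. Lower bounds for learning individual probabilities do not transfer to distance estimation, as Theorem 5.2 shows.

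**Equivalence testing.** Adar, Fischer and Levi [8] distinguish $P=Q$ from $\mathrm{TV}(P,Q)\ge\varepsilon$ on binary strings with $\widetilde O(n/\varepsilon^2)$ prefix queries. Like their tester, our Lemma 5.1 looks for local discrepancies at many scales. An equivalence tester does not distinguish, for example, distance $0.3$ from distance $0.4$.

**Analytical tools.** Polynomial approximation of nonsmooth functionals goes back to [9], and we use multilevel estimation in the forms of [10, 11]. The first inequality of Lemma 4.2 is due to Bercu and Touati [12]. Our lower bound is related to broadcasting on trees [13] and to the difficulty of learning periodic functions of Gaussian variables [14]. Its contraction lemma combines the Boué–Dupuis formula [15] with reflection coupling of controlled diffusions, an idea developed by Conforti [16].

**Position of this work.** To our knowledge, Theorem 5.2 is the first subquadratic distance estimator from next-token samples, and Theorem 6.1 is the first lower bound for the problem that is superlinear in $n$.

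## 3 Preliminaries and Notation

### 3.1 Models and Queries

A model specifies, at every prefix $v$ of length less than $n$, a distribution $P(\cdot\mid v)$ supported on at most $K\ge2$ tokens of a finite vocabulary.

A *next-token query* names a model and a prefix and receives an independent sample from this distribution. A *completion query* receives an independently sampled continuation up to length $n$. An estimator may be adaptive and randomized. It must return $\mathrm{TV}(P,Q)\pm\varepsilon$ with probability at least $2/3$, and its cost is its worst-case number of queries. The letters $c,C$ denote positive absolute constants.

### 3.2 Token-Level Mixtures

Define

$$
M(a\mid v)=\frac{P(a\mid v)+Q(a\mid v)}2,
\qquad
\delta(v,a)=\frac{P(a\mid v)-Q(a\mid v)}{2M(a\mid v)}\in[-1,1],
$$

where the second expression is used only on the support of $M(\cdot\mid v)$. For $|\lambda|\le1/2$, put

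$$
M_\lambda(a\mid v)=M(a\mid v)\big(1+\lambda\delta(v,a)\big).
$$

One query samples this law: ask $P$ with probability $(1+\lambda)/2$, and ask $Q$ otherwise. We also write $M$ and $M_\lambda$ for the resulting laws of sequences. Under $M$, the variables $\delta_i=\delta(x_{<i},x_i)$ are martingale differences.

### 3.3 Notation Summary

| Symbol | Definition |
|---|---|
| $A$ | $\sum_i\delta_i$ |
| $B$ | $\sum_i\delta_i^2$ |
| $B^\circ$ | $\sum_i\sum_a M(a\mid x_{<i})\,\delta(x_{<i},a)^2$ |
| $S$ | $B+B^\circ$ |
| $\mathrm{Ov}$ | The overlap $\sum_x\min\{P(x),Q(x)\}=1-\mathrm{TV}(P,Q)$ |

A Lipschitz function $r:[-1,1]\to\mathbb R$ is *admissible* if $r(0)=0$ and $|r'(t)|\le2|t|$ almost everywhere. In particular, $|r(t)|\le t^2$.

## 4 Head–Tail Theory for Sequence Distributions

### 4.1 An Exact Factorization and a Linear Lower Bound

**Proposition 4.1 (Linear lower bound).** There is $\varepsilon_0>0$ such that $\mathsf N(n,K,\varepsilon)\ge cnK/\log K$ whenever $\varepsilon\le\varepsilon_0$.

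*Proof.* Let $p,q$ be distributions on $\{1,\dots,K-1\}$. At an all-zero prefix, let $P$ output $0$ with probability $1-1/n$ and a sample of $p$ otherwise. At any other prefix it outputs $0$. Define $Q$ from $q$ in the same way. The models agree on their head, the all-zero sequence, and

$$
\mathrm{TV}(P,Q)=\tau\,\mathrm{TV}(p,q),\qquad \tau=1-(1-1/n)^n>\tfrac12 .
$$

Simulating $T$ queries uses at most $T/n$ samples of $p,q$ in expectation. By repetition and Markov's inequality, $O(T/n)$ samples then estimate $\mathrm{TV}(p,q)$ within $2\varepsilon$ at any fixed confidence. Valiant and Valiant [17] proved that, for a sufficiently small constant error and large $K$, this needs $\Omega(K/\log K)$ samples.

For bounded $K$, let $Q$ always output $0$. Then $T$ queries distinguish $P=Q$ from the model $P$ above with advantage at most $T/n$, so $T\ge n/3$. ∎

### 4.2 A Tail-Mass Certificate

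For the upper bound, the head will consist of the sequences with small $S$. The next lemma shows that $A$ has Gaussian tails on the head. It will also bound the overlap outside the head.

**Lemma 4.2 (Exponential bounds).** For every real $t$,

$$
\mathbb E_M\,e^{tA-t^2S/2}\le1,
\qquad
\mathbb E_M\,e^{-B/4+B^\circ/5}\le1.
$$

*Proof.* The derivative of $\log(1+y+y^2/2)-y+y^2/2$ has the sign of $y$. Hence $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$. Conditionally on $x_{<i}$,

$$
\mathbb E\,e^{t\delta_i-t^2\delta_i^2/2}\le1+\tfrac{t^2}2\mathbb E\delta_i^2\le e^{t^2\mathbb E\delta_i^2/2}.
$$

Also $e^{-y/4}\le1-y/5$ on $[0,1]$, so conditionally $\mathbb E e^{-\delta_i^2/4}\le e^{-\mathbb E\delta_i^2/5}$. Iterating over $i$ proves both claims. ∎

Until the end of Section 5, the internal accuracy parameter satisfies $\varepsilon\le1/10$. Let $\bar t$ be $t$ clipped to $[-1+\varepsilon^2,1-\varepsilon^2]$, and set

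$$
g(t)=-\tfrac12\log(1-\bar t^2),\qquad d(t)=\operatorname{artanh}\bar t-t,
\qquad G=\sum_i g(\delta_i),\qquad D=\sum_i d(\delta_i).
$$

Note that $g(t)\ge\bar t^2/2\ge0.49t^2$. Put $H=5\log(1/\varepsilon)$. Let $\chi$ equal $1$ on $(-\infty,H]$, equal $0$ on $[H+1,\infty)$, and be linear in between.

**Lemma 4.3 (Tail-mass certificate).**

$$
\left|\mathrm{Ov}-\mathbb E_M\big[\chi(S)\,e^{-G}e^{-|A+D|}\big]\right|\le3\varepsilon .
$$

*Proof.* We have

$$
\mathrm{Ov}=\mathbb E_M\min\Big\{\prod_i(1+\delta_i),\ \prod_i(1-\delta_i)\Big\}.
$$

If no $\delta_i$ is clipped, the minimum equals $e^{-G-|A+D|}$, since $1\pm t=\sqrt{1-t^2}\,e^{\pm\operatorname{artanh}t}$. If some $\delta_i$ is clipped, both expressions lie in $[0,\sqrt2\,\varepsilon]$, because a minimum is at most the geometric mean. Finally, by Lemma 4.2, the mass removed by $\chi$ is at most

$$
\mathbb E_M\big[e^{-0.49B}\mathbf 1_{S>H}\big]
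\le e^{-H/5}\,\mathbb E_M e^{-0.29B+B^\circ/5}\le\varepsilon. \qquad\blacksquare
$$

### 4.3 Removing the Linear Statistic

The terms of $S$, $G$ and $D$ vanish to second order at $\delta=0$, which will make these sums cheap to estimate. The expensive statistic is $A$. We remove it by changing the sampling law, since $M_\lambda$ weights each sequence by $e^{\lambda A}$ up to second-order terms.

For an integer $J\ge1$, put $\lambda_j=j/J-1/2$ for $0\le j\le J$, and let $\Gamma=(4e/\varepsilon)^J$.

**Lemma 4.4 (Expansion in small tilts).** There are explicit functions $w_j:\mathbb R\to\mathbb R$, with $|w_j|\le\Gamma$ and $|w_j'|\le\Gamma/\varepsilon$, such that for all real $a,y$,

$$
\Big|e^{-|a+y|}-\sum_{j=0}^J w_j(y)e^{\lambda_ja}\Big|
\le\varepsilon+2^{-J-1}e^{5|a|/\varepsilon}.
$$

*Proof.* See Appendix A.1.

Fix $J=\lceil20(H+1)/\varepsilon^2\rceil$, and define

$$
g_j(t)=g(t)-\lambda_jt+\log(1+\lambda_jt),\qquad
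G_j=\sum_i g_j(\delta_i),\qquad
F_j=\chi(S)\,e^{-G_j}w_j(D).
$$

The function $\lambda_jt-\log(1+\lambda_jt)$ has derivative at most $|t|/2$ in absolute value, so it is at most $t^2/4$. Thus $g_j\ge0$. Moreover $|g'(t)|,|d'(t)|\le|t|/\varepsilon^2$, so $\varepsilon^2g_j$ and $\varepsilon^2d$ are admissible.

**Theorem 4.5 (Mixture representation).**

$$
\Big|\mathrm{Ov}-\sum_{j=0}^J\mathbb E_{M_{\lambda_j}}F_j\Big|\le5\varepsilon .
$$

*Proof.* The definitions give $M(x)e^{-G+\lambda_jA}=M_{\lambda_j}(x)e^{-G_j}$. Insert Lemma 4.4, with $a=A$ and $y=D$, into Lemma 4.3. By Lemma 4.2 with $t=\pm5/\varepsilon$, the added error is at most

$$
\varepsilon+2^{-J-1}\mathbb E_M\big[e^{5|A|/\varepsilon}\mathbf 1_{S\le H+1}\big]
\le\varepsilon+2^{-J}e^{25(H+1)/(2\varepsilon^2)}\le2\varepsilon. \qquad\blacksquare
$$

## 5 A Near-Linear Estimation Algorithm

### 5.1 Estimating Admissible Sums

**Intuition.** Detecting a bias $\delta$ takes about $\delta^{-2}$ coin flips, but that bias contributes at most $\delta^2$ to an admissible sum. It is enough to examine a $\delta^2$ fraction of the positions at this resolution.

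**Lemma 5.1 (Admissible sums).** Suppose we can flip $n$ coins with values $\pm1$ and means $\delta_1,\dots,\delta_n$. For admissible $r$ and $0<\eta\le1/2$, one can estimate $\sum_i r(\delta_i)$ with mean squared error at most $\eta^2(1+\sum_i\delta_i^2)$. The number of flips of each coin is independent of the means and outcomes, and has expectation $O(\eta^{-2}\log^3(n/\eta))$.

*Proof.* Choose an integer $\ell_*=O(\log(n/\eta))$ such that $\Lambda=\log(n2^{\ell_*})$ satisfies $\Lambda\ge1$ and $64n\Lambda2^{-\ell_*}\le\eta^2$.

Consider one coin of mean $\delta$. For $m\le2^{\ell_*}$, let $\hat\delta$ be the average of $m$ flips, and put

$$
\rho=\sqrt{2\Lambda/m},\qquad Y_m=r(\hat\delta)\,\mathbf 1\{|\hat\delta|>2\rho\}.
$$

By Hoeffding's inequality, $|\hat\delta-\delta|\le\rho$ except with probability $2e^{-\Lambda}$. On this event there are two cases.

- If $|\hat\delta|\le2\rho$, then $|\delta|\le3\rho$ and $|Y_m-r(\delta)|\le\delta^2\le3|\delta|\rho$.
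- Otherwise $|\delta|>\rho$ and $|Y_m-r(\delta)|\le2(|\delta|+\rho)\rho\le4|\delta|\rho$.

The error is always at most $2$. Hence

$$
\mathbb E\big(Y_m-r(\delta)\big)^2\le\frac{32\Lambda}m\Big(\delta^2+\frac1n\Big). \tag{5.1}
$$

Take independent $I_\ell\sim\mathrm{Bernoulli}(2^{-\ell})$ and form

$$
X=\sum_{\ell=1}^{\ell_*}2^\ell I_\ell\,\big(Y_{2^\ell}-Y_{2^{\ell-1}}\big).
$$

A term is evaluated only when $I_\ell=1$, and every occurrence of $Y$ uses fresh flips. The expected number of flips is at most $2\ell_*$. Since $Y_1=0$, we have $\mathbb EX=\mathbb EY_{2^{\ell_*}}$. By (5.1), $\operatorname{Var}X\le192\ell_*\Lambda(\delta^2+1/n)$.

Sum $X$ over the coins. By (5.1) and Cauchy–Schwarz, the squared bias is at most $32n\Lambda2^{-\ell_*}(1+\sum_i\delta_i^2)$, which is within half the permitted error. Averaging $\lceil384\ell_*\Lambda/\eta^2\rceil$ independent copies brings the variance within the other half. ∎

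**Implementing a coin.** To flip a coin of mean $\delta(v,a)$, repeatedly query a uniformly chosen model at $v$ until $a$ appears. Return $+1$ if it came from $P$, and $-1$ otherwise. This takes $1/M(a\mid v)$ queries in expectation. If $a\sim M_\lambda(\cdot\mid v)$, the average cost is

$$
\sum_{a:\,M(a\mid v)>0}\big(1+\lambda\delta(v,a)\big)\le3K. \tag{5.2}
$$

### 5.2 The Estimator

Set

$$
\eta=\frac{\varepsilon^4}{2(J+1)\Gamma\sqrt{2H+3}},
\qquad
N=\left\lceil\frac{10(J+1)\Gamma^2}{\varepsilon^2}\right\rceil .
$$

**Algorithm 1 (Mixture extrapolation).** For each $j=0,\dots,J$, repeat these steps independently $N$ times.

1. Draw $x\sim M_{\lambda_j}$.
2. Apply Lemma 5.1, with accuracy $\eta$, to the coins $\delta(x_{<i},x_i)$ and the functions $t^2$, $\varepsilon^2d$ and $\varepsilon^2g_j$. After rescaling, this gives $\hat B,\hat D,\hat G_j$.
3. Draw independent tokens $a_i\sim M(\cdot\mid x_{<i})$, and use Lemma 5.1 with accuracy $\eta$ to estimate $\sum_i\delta(x_{<i},a_i)^2$. Average $\lceil\eta^{-2}\rceil$ repetitions of this step to get $\hat B^\circ$.
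4. With $\hat S=\hat B+\hat B^\circ$, record $\hat F_j=\chi(\hat S)\,e^{-\max\{\hat G_j,0\}}\,w_j(\hat D)$.

Return one minus the sum over $j$ of the average recorded value.

**Theorem 5.2 (Near-linear estimation).** For all $n\ge1$, $K\ge2$ and $0<\varepsilon\le1/2$,

$$
\boxed{\ \mathsf N(n,K,\varepsilon)\le nK\log^3(2n)\,\exp\!\big(C\varepsilon^{-2}\log^2(1/\varepsilon)\big).\ }
$$

*Proof.* We show that Algorithm 1 has error at most $7\varepsilon$. The theorem follows by running it with $\varepsilon/7$.

*Correctness.* Condition on $x$. Each exact sum in step 3 has mean $B^\circ$ and variance at most $B^\circ$. By Lemma 5.1 and Minkowski's inequality, $\hat S$ has root mean squared error at most $3\eta\sqrt{1+S}$. Thus each of $\hat S,\hat D,\hat G_j$ has root mean squared error at most $\eta'\sqrt{1+S}$, where $\eta'=\eta/\varepsilon^2$.

If $S\le2H+2$, the Lipschitz bounds on the three factors of $F_j$ give

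$$
\mathbb E|\hat F_j-F_j|\le(2+1/\varepsilon)\,\Gamma\eta'\sqrt{2H+3}\le\frac{\varepsilon}{J+1}.
$$

If $S>2H+2$, then $F_j=0$, and $\hat F_j\ne0$ requires $|\hat S-S|>S/2$. Markov's inequality bounds the probability of this by $2\eta'$. Since $|\hat F_j|\le\Gamma$, the bound $\varepsilon/(J+1)$ holds again.

By Theorem 4.5, the output has bias at most $6\varepsilon$. Its variance is at most $(J+1)\Gamma^2/N\le\varepsilon^2/10$. Its error is therefore at most $7\varepsilon$ with probability at least $0.9$.

*Complexity.* By Lemma 5.1 and (5.2), the expected number of queries is

$$
O\big((J+1)N\,nK\,\eta^{-4}\log^3(n/\eta)\big).
$$

Here $J=O(\varepsilon^{-2}\log(1/\varepsilon))$ and $\log\Gamma=O(\varepsilon^{-2}\log^2(1/\varepsilon))$, which gives the stated form. Stopping at ten times this bound leaves success probability at least $0.8$. ∎

## 6 A Quadratic Lower Bound under a Gaussian Score Model

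**Theorem 6.1 (Quadratic lower bound).** Let $K\ge2$, $0<\varepsilon\le1/2$ and $L=\log(nK/\varepsilon)$. If $\varepsilon L\le c$ and $n\ge CL^2$, every estimator needs at least

$$
\boxed{\ \frac{c\,n^2K}{\varepsilon^2L^2}\ }
$$

completion queries. This holds even if $Q$ is known to be uniform.

**Intuition.** The log-likelihood ratio of the first $n-1$ tokens is close to a Gaussian random walk. The bias of the last token is a periodic function of that walk, with a hidden phase. The phase affects the distance because total variation has a kink at likelihood ratio one. Recovering the phase requires measuring the walk accurately along some path.

We first treat $K\ge4$, and prove the bound even for success probability $0.6$.

### 6.1 Setup and Notation

Let $k=\lfloor K/2\rfloor\ge2$ and $h=n-1$. Tokens are pairs $(j,b)\in[k]\times\{\pm1\}$, and $Q$ is uniform. Set

$$
V=50L,\quad s=2400\,\varepsilon V,\quad \gamma=\frac s{\sqrt h},\quad
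\omega=\frac{\sqrt V}s,\quad\beta=\frac1{4\omega},\quad\kappa=\sqrt{2/\pi}.
$$

For suitable $c,C$, the hypotheses give $s\le1$ and $\sqrt h\ge10^6V$. In particular, $\beta\le s/4\le1/4$.

For every prefix $v$ of length less than $h$ and every $j\in[k]$, draw an independent score $\theta_{v,j}\sim\mathcal N(0,\gamma^2)$. With $\Phi$ the standard normal distribution function, define

$$
P((j,b)\mid v)=\Phi(b\,\theta_{v,j})/k.
$$

Call a prefix $x=((j_i,b_i))_{i\le h}$ of length $h$ a *leaf*. Its log-likelihood ratio against $Q$ is

$$
z(x)=\sum_{i\le h}\log\big(2\Phi(b_i\theta_{x_{<i},j_i})\big).
$$

Since $-1<(\log\Phi)''<0$, the remainder $\log(2\Phi(t))-\kappa t$ lies in $[-t^2/2,0]$. Hence $\mu=-\mathbb Ez(x)$ lies in $[0,s^2/2]$, and it does not depend on $x$. The linearization

$$
z^\circ(x)=\kappa\sum_{i\le h}b_i\theta_{x_{<i},j_i}-\mu\ \sim\ \mathcal N(-\mu,\kappa^2s^2)
$$

differs from $z(x)$ by a sum of $h$ independent centered terms, each of variance at most $3\gamma^4/4$. Thus

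$$
\mathbb E|z(x)-z^\circ(x)|\le s^2/\sqrt h. \tag{6.1}
$$

For a phase $\alpha\in\{0,\pi/2\}$, complete the model by

$$
P_\alpha((j,b)\mid x)=\frac{1+b\,y_\alpha(x)}{2k},
\qquad y_\alpha(x)=\beta\sin\big(\omega z^\circ(x)+\alpha\big).
$$

### 6.2 The Phase Changes the Distance

**Lemma 6.2 (Distance gap).** There are numbers $m_0,m_{\pi/2}$ with $m_{\pi/2}-m_0\ge4\varepsilon$ such that, for each phase, $|\mathrm{TV}(P_\alpha,Q)-m_\alpha|<\varepsilon$ with probability at least $0.99$.

*Proof.* For $|y|\le1/4$, define

$$
\Psi(z,y)=\tfrac12\sum_{b=\pm1}\big(1-e^z(1+by)\big)_+
=(1-e^z)_++\tfrac12e^z\big(|y|-|1-e^{-z}|\big)_+. \tag{6.2}
$$

The distance $\mathrm{TV}(P_\alpha,Q)$ is the average of $\Psi(z(x),y_\alpha(x))$ over all leaves. The function $\Psi$ is $1$-Lipschitz in $z$ and $\frac43$-Lipschitz in $y$. Therefore

$$
f_\alpha(z)=\Psi\big(z,\beta\sin(\omega z+\alpha)\big)
$$

is $2$-Lipschitz. Put $m_\alpha=\mathbb Ef_\alpha(z^\circ(x))$.

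*Gap.* For $\alpha=0$,

$$
|\beta\sin\omega z|\le\tfrac14\min\{|z|,1\}\le|1-e^{-z}|,
$$

so the last term of (6.2) vanishes. For $\alpha=\pi/2$ and $0\le z\le\beta/2$, we have $\cos\omega z\ge0.99$, so that term is at least $\beta/5$. This interval lies within one standard deviation of $-\mu$, so the density of $z^\circ(x)$ on it is at least $0.3/s$. Hence

$$
m_{\pi/2}-m_0\ge\frac{0.03\,\beta^2}s\ge\frac s{600V}=4\varepsilon .
$$

*Concentration.* Let $\bar f$ be the average of $f_\alpha(z^\circ(x))$ over the leaves. At depth $i$ there are $k(2k)^i$ scores, and the derivative of $\bar f$ in each is at most $2\kappa/(k(2k)^i)$ in absolute value. The Gaussian Poincaré inequality gives

$$
\operatorname{Var}\bar f\le\gamma^2\sum_{i\ge0}\frac{4\kappa^2}{k(2k)^i}\le2\gamma^2.
$$

Combining this with (6.1),

$$
\mathbb E|\mathrm{TV}(P_\alpha,Q)-m_\alpha|\le3s/\sqrt h\le\varepsilon/100.
$$

Markov's inequality finishes the proof. ∎

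### 6.3 No Path Is Measured Accurately

We give the estimator a stronger oracle. To generate a token at a prefix $v$ of length less than $h$, the oracle draws $j$ uniformly, draws $Y\sim\mathcal N(\theta_{v,j},1)$, and uses $b=\operatorname{sign}Y$. It reveals $Y$ along with the token. The tokens have the required law.

Fix the estimator's random seed, and suppose it makes

$$
T\le\frac{kh^2}{10s^2} \tag{6.3}
$$

completion queries. Let $N_{v,j}$ count the revealed observations of $\theta_{v,j}$. Call a transcript *good* if every leaf $x$ satisfies

$$
\sum_{i\le h}N_{x_{<i},j_i}\le h/\gamma^2=h^2/s^2 .
$$

**Lemma 6.3 (Path counts).** Under either phase, the transcript is good with probability at least $0.99$.

*Proof.* Fix a leaf $x$, and let $Z$ be one query's contribution to its sum. For $Z\ge r\ge1$, the query must start at a prefix of $x$, and its first $r$ indices must agree with those of $x$. Conditionally on the past and on all scores, $\Pr(Z\ge r)\le k^{-r}$. Since $k\ge2$,

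$$
\mathbb E(3/2)^Z\le1+\frac1{2k}\sum_{r\ge1}\Big(\frac3{2k}\Big)^{r-1}\le1+\frac2k.
$$

So $x$ violates the condition with probability at most $\exp(2T/k-0.4h^2/s^2)\le e^{-0.2h^2}$. There are $(2k)^h\le e^{Lh}$ leaves, and a union bound proves the claim. ∎

### 6.4 Contraction along the Tree

The estimator chooses its prefixes using everything it has seen, including final tokens. To handle this, we bound the likelihood ratio of the two phases on *every* good transcript.

For a smooth $2\pi$-periodic function $u$, define the seminorm

$$
[u]=\sup_{\phi\not\equiv\phi'}\frac{|u(\phi)-u(\phi')|}{|\sin((\phi-\phi')/2)|}.
$$

**Lemma 6.4 (Gaussian contraction).** Let $u,w$ be smooth and $2\pi$-periodic. Let $\xi$ be Gaussian with any mean and variance $t$, and put

$$
U(\phi)=\log\mathbb E\exp\big(u(\phi+\xi)+w(\phi-\xi)\big).
$$

Then $[U]\le e^{-t/2}[u]+3[w]$. The same bound holds with $u$ and $w$ exchanged.

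*Proof.* See Appendix A.2.

**Lemma 6.5 (Indistinguishability).** Under (6.3), the transcript laws for the two phases have total-variation distance at most $0.02$.

*Proof.* Fix a good transcript. Given the scores, its density is a product of constants, Gaussian likelihoods, and one factor $1+b\,y_\alpha(x)$ for each observed final token. Absorbing the Gaussian likelihoods into the prior shows that its marginal density is

$$
Z_0\ \mathbb E_{\theta\sim\nu}\prod_{(x,b)}\big(1+b\,y_\alpha(x)\big).
$$

Here $Z_0$ and $\nu$ depend on the transcript but not on $\alpha$. Under $\nu$, the scores are independent Gaussians with variances $(\gamma^{-2}+N_{v,j})^{-1}$. Thus $\xi_{v,j}=\omega\kappa\,\theta_{v,j}$ has variance

$$
t_{v,j}=\frac{\omega^2\kappa^2}{\gamma^{-2}+N_{v,j}}\le\frac Vh\le1 .
$$

For a prefix $v$ of length at most $h$, let $T_v$ count the final-token observations at leaves extending $v$. Define

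$$
u_v(\phi)=\log\mathbb E_\nu\prod_{(x,b):\,x\text{ extends }v}
\Big(1+b\beta\sin\Big(\phi+\sum_{i>|v|}b_i\,\xi_{x_{<i},j_i}\Big)\Big).
$$

Let $R_v$ be the smallest sum of the variances $t$ along a path from $v$ to a leaf. We claim that

$$
[u_v]\le T_v^3\,e^{-R_v/2}. \tag{6.4}
$$

At a leaf, each observation contributes seminorm at most $2\beta/(1-\beta)\le1$, so (6.4) holds. At any other prefix, independence gives $u_v=\sum_jU_j$, where

$$
U_j(\phi)=\log\mathbb E\exp\big(u_{v(j,+)}(\phi+\xi_{v,j})+u_{v(j,-)}(\phi-\xi_{v,j})\big).
$$

Let $p\ge q$ be the observation counts of these two children. Both children have $R\ge R_v-t_{v,j}$. Apply Lemma 6.4 with the contracting coefficient on the child with count $p$. By induction,

$$
[U_j]\le e^{-R_v/2}\big(p^3+3e^{1/2}q^3\big)\le e^{-R_v/2}(p+q)^3,
$$

because $(p+q)^3\ge p^3+7q^3$. Summing over $j$ proves (6.4).

Since the transcript is good, Cauchy–Schwarz gives

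$$
R_\varnothing\ge\frac{\omega^2\kappa^2h^2}{2h/\gamma^2}=\frac V\pi .
$$

The transcript density is $Z_0\exp(u_\varnothing(\alpha-\omega\mu))$. Also $T_\varnothing\le T\le n^2K/\varepsilon^2\le e^{2L}$. The log-likelihood ratio of the two phases is therefore at most

$$
T^3e^{-V/(2\pi)}\le e^{-L}\le0.01
$$

in absolute value. Transcripts that are not good add at most $0.01$ to the distance, by Lemma 6.3. ∎

### 6.5 Proof of the Lower Bound

*Proof of Theorem 6.1.* Suppose $K\ge4$ and an estimator satisfying (6.3) succeeds with probability $0.6$. By Lemma 6.2, comparing its output with $(m_0+m_{\pi/2})/2$ identifies either phase with probability at least $0.59$. This is an advantage of $0.18$, contradicting Lemma 6.5 after averaging over the seed. Hence

$$
T>\frac{kh^2}{10s^2}\ge\frac{c\,n^2K}{\varepsilon^2L^2}.
$$

For $K\in\{2,3\}$, use the four-token construction at length $\lfloor n/2\rfloor$. Encode each token by two bits, first $j$ and then $b$, and append a uniform bit if $n$ is odd. A query whose prefix ends just after a bit $j$ is simulated by repeating the four-token query until its first index equals $j$. This takes two queries in expectation. Stopping after $100T$ queries loses at most $0.02$ in success probability, which leaves more than $0.6$. The four-token bound applies. ∎

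**Corollary 6.6 (Exponential dependence on accuracy).** Fix $\zeta>0$. If $\mathsf N(n,2,\varepsilon)\le n^{2-\zeta}f(\varepsilon)$ for all $n$ and $\varepsilon$, then $f(\varepsilon)\ge e^{\Omega(\zeta/\varepsilon)}$ as $\varepsilon\to0$.

*Proof.* Take $n=\lfloor e^{c/(2\varepsilon)}\rfloor$. For small $\varepsilon$, Theorem 6.1 applies and gives $\mathsf N(n,2,\varepsilon)=\Omega(n^2)$. ∎

## 7 Conclusion and Outlook

Estimating the distance between Top-$K$ models takes $\widetilde\Theta(nK)$ next-token queries at small fixed accuracy. In the range of Theorem 6.1 it takes $\widetilde\Theta(n^2K/\varepsilon^2)$, and whole completions save at most logarithmic factors. At coarse accuracy, token-level mixtures can replace likelihood estimation. At fine accuracy, estimating likelihoods is nearly optimal.

For polynomial $K$, we have not located the transition within

$$
\frac1{\log n}\lesssim\varepsilon\lesssim\frac{\log\log n}{\sqrt{\log n}} .
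$$

The exact logarithmic factors in both regimes also remain open.

## Broader Impact and Limitations

**Practical impact.** With exact next-token probabilities, $O(n/\varepsilon^2)$ queries suffice [2]. Theorem 6.1 shows that withholding those probabilities can make an accurate audit more expensive by a factor of nearly $nK$.

**Limitations.** The results are worst-case bounds, and we report no experiments. The dependence of Algorithm 1 on $\varepsilon$ makes it impractical as stated, and the constants in Theorem 6.1 are not optimized. We assume that any prefix may be submitted and that repeated queries give independent samples from a fixed law.

## A Appendices

### A.1 Expansion in Small Tilts (Lemma 4.4)

Let $\ell_0,\dots,\ell_J$ be the Lagrange basis for the nodes $\lambda_j$. Define

$$
w_j(y)=\int_{-1/\varepsilon}^{1/\varepsilon}\ell_j(\mathrm it)\,e^{\mathrm ity}\,\frac{dt}{\pi(1+t^2)} .
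$$

This is real by symmetry. On the range of integration, every node is within $2/\varepsilon$ of $\mathrm it$. Hence

$$
|\ell_j(\mathrm it)|\le\frac{(2J/\varepsilon)^J}{j!\,(J-j)!}\le\frac{(4J/\varepsilon)^J}{J!}\le\Gamma,
$$

which gives the bounds on $w_j$ and $w_j'$.

The characteristic function of the Cauchy law gives

$$
e^{-|a+y|}=\int_{\mathbb R}e^{\mathrm it(a+y)}\frac{dt}{\pi(1+t^2)} .
$$

The range $|t|>1/\varepsilon$ contributes at most $\varepsilon$. On the remaining range, interpolate $\lambda\mapsto e^{\lambda a}$ at the nodes. The Hermite–Genocchi formula bounds the remainder using the derivative of order $J+1$ on the convex hull of the nodes and $\mathrm it$. There $|\operatorname{Re}\lambda|\le1/2$, so

$$
\Big|e^{\mathrm ita}-\sum_j\ell_j(\mathrm it)e^{\lambda_ja}\Big|
\le\frac{(2|a|/\varepsilon)^{J+1}}{(J+1)!}\,e^{|a|/2}
\le2^{-J-1}e^{5|a|/\varepsilon}.
$$

Integrating proves the lemma. ∎

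### A.2 Gaussian Contraction (Lemma 6.4)

Translations preserve $[\cdot]$, so assume $\mathbb E\xi=0$. For a standard Brownian motion $W$ and a bounded measurable $f$, the Boué–Dupuis formula [15] states that

$$
\log\mathbb Ee^{f(W_t)}=\sup_a\ \mathbb E\Big[f\Big(W_t+\int_0^ta_r\,dr\Big)-\frac12\int_0^ta_r^2\,dr\Big].
$$

The supremum is over progressively measurable processes with $\mathbb E\int_0^ta_r^2\,dr<\infty$.

Take $\Delta=\phi-\phi'\in(0,2\pi)$. Let $\sigma$ be the exit time of $\Delta+2W_r$ from $(0,2\pi)$, and put

$$
W_r'=W_r-2W_{r\wedge\sigma},\qquad\Delta_t=\Delta+2W_{t\wedge\sigma}.
$$

Then $W'$ is a Brownian motion generating the same filtration as $W$. Represent $U(\phi)$ using $W$ and $U(\phi')$ using $W'$. Any control in the first representation may be used in the second, at the same cost. The arguments of $u$ then differ by $\Delta_t$, and those of $w$ differ by $2\Delta-\Delta_t$. Therefore

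$$
U(\phi)-U(\phi')\le[u]\,\mathbb E\sin(\Delta_t/2)+[w]\,\mathbb E\big|\sin(\Delta-\Delta_t/2)\big| .
$$

The process $e^{r/2}\sin(\Delta/2+W_r)$ is a martingale that vanishes at $\sigma$. Optional stopping gives

$$
\mathbb E\sin(\Delta_t/2)=e^{-t/2}\sin(\Delta/2).
$$

Also $|\sin(\Delta-\Delta_t/2)|\le2\sin(\Delta/2)+\sin(\Delta_t/2)$. These two facts prove the bound. Replacing $\xi$ by $-\xi$ exchanges the roles of $u$ and $w$. ∎

### A.3 The Known Quadratic Upper Bound

For completeness, we prove the upper bound of [2] in the form

$$
\mathsf N(n,K,\varepsilon)=O\big(n^2K\varepsilon^{-2}\log^2(1/\varepsilon)\big),\qquad 0<\varepsilon\le\tfrac12 .
$$

Let $f(p,q)=|p-q|/(p+q)$, with $f(0,0)=0$. Draw $x$ from the sequence-level mixture $(P+Q)/2$, so that $\mathbb Ef(P(x),Q(x))=\mathrm{TV}(P,Q)$. Estimate $p=P(x)$ and $q=Q(x)$ by products $\hat p,\hat q$ of empirical token frequencies, using $m$ queries per position and model. Then

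$$
|f(\hat p,\hat q)-f(p,q)|\le\min\Big\{1,\ \frac{2(|\hat p-p|+|\hat q-q|)}{p+q}\Big\}.
$$

If $p=0$, then $\hat p=0$. Otherwise, put $\varrho=\hat p/p-1$ and $\Xi=\sum_i1/P(x_i\mid x_{<i})$. We have

$$
(p+q)\min\Big\{1,\frac{p^2\varrho^2}{(p+q)^2}\Big\}\le p\min\{|\varrho|,\varrho^2\}.
$$

Conditionally on $x$,

$$
\mathbb E\min\{|\varrho|,\varrho^2\}\le\min\{2,e^{\Xi/m}-1\}\le2\Xi/m.
$$

Since $\mathbb E_P\Xi\le nK$, and the same argument applies to $q$, the mean squared error of $f(\hat p,\hat q)$ is $O(nK/m)$.

Use $m_\ell=2^\ell nK$ for $0\le\ell\le\ell_*$, where $2^{\ell_*}$ is a sufficiently large constant multiple of $\varepsilon^{-2}$. Write the mean at level $\ell_*$ as the mean at level $0$ plus the successive differences. Term $\ell$ has variance $O(2^{-\ell})$ and costs $O(2^\ell n^2K)$ queries. Averaging $\lceil C\ell_*2^{-\ell}/\varepsilon^2\rceil$ independent copies of each term, and applying Chebyshev's inequality, gives the bound. ∎
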